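# Distributed Task Allocation under Agent-Side $q$-Independence Systems: An Efficiency Ratio Exponentially Close to $1/q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies task allocation in which every agent has its own $q$-independence system and the utility is a sum of monotone submodular target utilities. For this model, Liu, Li, Jin and Tang state the efficiency ratio $1/(q(1+\kappa_e))$, and the continuous greedy method gives $1-e^{-1/q}$. We present a randomized distributed algorithm with expected ratio $(1-\varepsilon)(1-e^{-q})/q$, which exceeds the continuous greedy bound for every $q>1$ and small $\varepsilon$. It requires that the candidates of each target can reach a common host. If each target utility has elemental curvature at most $\kappa<1$, then for fixed $\kappa$ and $\varepsilon$ the algorithm takes polynomial time and $O(\log N)$ communication rounds for $N$ agents. The form of the ratio is optimal. For each integer $q\ge2$ there is a $\kappa<1$ for which polynomially many queries cannot achieve $(1-e^{-36q})/q$. Without a curvature bound, the best ratio achievable with polynomially many queries is exactly $1-e^{-1/q}$.

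## I. Introduction

Multi-agent task allocation (MATA) asks which agents should serve which targets when resources are limited, as in surveillance and satellite observation. Exact solution is NP-hard. Algorithms are therefore compared by their efficiency ratio, the fraction of the optimal utility that they guarantee.

Centralized methods collect the whole instance in one place, while distributed methods use local decisions and messages. Consensus-based auctions [2] and distributed greedy methods [3], [4] give guarantees of about $1/2$ under matroid-type constraints and suitable communication. Liu, Li, Jin and Tang [1] model budgets and incompatible tasks by the more general $q$-independence systems. Their main theorem states the ratio $1/(q(1+\kappa_e))$ for a distributed greedy bundles algorithm (DGBA), where $\kappa_e$ is the elemental curvature of the total utility.

Submodular optimization supplies stronger benchmarks. Centralized greedy achieves $1/(q+1)$ [5], [6]. For separable assignment with a $1/q$-approximation for one agent, LP rounding gives $(1-1/e)/q$ [7] and continuous greedy gives $1-e^{-1/q}-\varepsilon$ [6]. The latter argument extends to the model of [1], and it is the best earlier bound that we know for that model. Polynomially many queries cannot beat $1/q$ even for linear utilities [8], nor $1-e^{-1/q}$ for general monotone submodular utilities [9]. Better ratios, such as those of [10], need more structured constraints.

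These results leave three issues. First, $\kappa_e=1$ as soon as two targets have nonzero utility, so the bound of [1] is then $1/(2q)$. Second, the reciprocal of the continuous greedy ratio exceeds $q+1/2$, and it is unclear whether the curvature of the individual targets can remove this additive loss. Finally, the known hardness results do not say whether $1/q$ itself is attainable under bounded curvature.

We address these issues with a distributed team bidding algorithm (DTBA). All results concern agent-side constraints and utilities that are sums over targets. The symbol $\kappa$ denotes a bound on the elemental curvature of each target utility. The contributions are as follows.

1. *Improved Efficiency Ratio:* DTBA achieves $(1-\varepsilon)(1-e^{-q})/q$ in expectation (Theorem 1). Up to $\varepsilon$, the approximation factor falls from more than $q+1/2$ to $q+O(qe^{-q})$.
2. *Low Complexity:* For fixed $\kappa<1$ and $\varepsilon$, DTBA takes polynomial time and $O(\log N)$ rounds (Theorem 2). For the observation utility of [1], the same ratio is achieved in time polynomial in the instance size and $1/\varepsilon$, whatever the curvature (Theorem 5).
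3. *Limits for All Algorithms:* For integer $q\ge2$, polynomially many queries cannot reach $1/q$ even when $\kappa=0$. A relative loss $e^{-O(q)}$ is unavoidable for some $\kappa<1$ (Theorem 3). At $\kappa=1$ the optimal ratio drops to exactly $1-e^{-1/q}$ (Theorem 4).

The proof of Theorem 1 builds on the price-of-anarchy analysis of auctions. The threshold inequality for greedy allocation, and the randomized bids that make the loss exponentially small, come from Lucier and Borodin [11] and Syrgkanis and Tardos [12]. The latter also compose simultaneous auctions. Learning sets rather than bids follows Daskalakis and Syrgkanis [13]. The constant $(1-e^{-q})/q$ also appears in contention resolution for matchoids [14]. We combine these tools with elemental curvature to obtain a fast approximation algorithm. An exponentially small loss is shown in [11] for the equilibria of a greedy auction, whereas Theorem 3 applies to every algorithm with polynomially many queries.

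*Notations:* We write $A+a$ for $A\cup\{a\}$, $x^+$ for $\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator.

## II. Task Allocation Problems

We consider the allocation problem at one time step, as does the main theorem of [1]. The agent and target dynamics enter only through the current utilities and constraints. Standard definitions are collected in Appendix A.

### A. Problem Framework

**(1) Allocations:** The agents are $\mathcal I=\{1,\dots,N\}$ and the targets are $\mathcal J=\{1,\dots,M\}$. An allocation is a set $\Pi\subseteq\Omega=\mathcal I\times\mathcal J$. It gives agent $i$ the bundle $\mathcal J_i(\Pi)=\{j:(i,j)\in\Pi\}$ and target $j$ the team $\mathcal I_j(\Pi)=\{i:(i,j)\in\Pi\}$.

**(2) Constraints:** Agent $i$ has a $q$-independence system $(\mathcal J,\mathcal S^i)$, where $q\ge1$ is real. The feasible allocations form the $q$-independence system
$$\mathcal S_q=\{\Pi:\mathcal J_i(\Pi)\in\mathcal S^i\text{ for all }i\}.$$
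The *candidates* of target $j$ are $\mathcal C_j=\{i:\{j\}\in\mathcal S^i\}$.

**(3) Objective:** Target $j$ has a normalized, non-decreasing, submodular utility $v_j:2^{\mathcal C_j}\to\mathbb R_+$, and
$$\mathcal O(\Pi)=\sum_{j}v_j(\mathcal I_j(\Pi)).$$
Put $V_j=v_j(\mathcal C_j)$. Targets with $V_j=0$ are discarded.

**(4) Curvature:** The *target curvature* is at most $\kappa\in[0,1]$ if
$$v_j(S+i'+i)-v_j(S+i')\le\kappa\,[v_j(S+i)-v_j(S)]\tag{1}$$
for all $j$, all $S\subseteq\mathcal C_j$, and all distinct $i,i'\in\mathcal C_j\setminus S$. This is the elemental curvature of [15], applied to each target. Every instance satisfies (1) with $\kappa=1$.

*Remark 1:* The structure in items (2) and (3) is that of [1]. Its constraint limits the cost and the incompatible tasks of each agent, and the proof of its Lemma 1 uses that an assignment affects only the utility of its own target. The theorem of [1] is worded for an abstract $q$-independence system. Our guarantee does not cover constraints that couple different agents.

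*Remark 2:* The parameter $\kappa_e$ of [1] is the least constant for which $\mathcal O$ satisfies the analogue of (1), so one may always take $\kappa\le\kappa_e$. Assignments to different targets do not interact, so $\kappa_e=1$ whenever two targets have $V_j>0$. With only one such target, assigning all its candidates is optimal.

### B. Problem Definitions and Assumptions

**Problem 1:** Maximize $\mathcal O(\Pi)$ subject to $\Pi\in\mathcal S_q$.

Let $\Pi^*$ be optimal and $\mathcal O^*=\mathcal O(\Pi^*)$. Since $\mathcal C_j\times\{j\}$ is feasible, $V_j\le\mathcal O^*$. An algorithm has efficiency ratio $\beta$ if its output $\hat\Pi$ is always feasible and $\mathbb E\,\mathcal O(\hat\Pi)\ge\beta\mathcal O^*$. A *value query* returns $v_j(S)$, and a *feasibility query* tests whether $A\in\mathcal S^i$. Operations on real numbers have unit cost.

**Assumption 1:** (i) Agent $i$ can query $\mathcal S^i$. (ii) Each target $j$ has a *host*, an agent that can query $v_j$ and exchange messages with the agents in $\mathcal C_j$. (iii) All agents know $N,M,q,\kappa$ and the accuracy $\varepsilon$, and share one random integer.

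On any connected network, (ii) can be met by relaying messages. This multiplies the number of rounds by at most the diameter.

## III. A Distributed Bidding Algorithm for Task Allocation

In DTBA, hosts bid for teams, agents accept bids greedily, and hosts learn which teams are worth bidding for. Given $\varepsilon\in(0,1)$, put $\alpha=1-e^{-q}$, $\eta=\varepsilon/3$, and
$$s=\min\Big\{N,\Big\lceil\frac{\ln(1/\eta)}{1-\kappa}\Big\rceil\Big\},\qquad \Gamma=\min\Big\{M,\frac1{1-\kappa}\Big\},\qquad K=\Big\lceil\frac{\Gamma s\ln(N+1)}{\eta^2}\Big\rceil.$$
For $\kappa=1$ this means $s=N$ and $\Gamma=M$. Let $\mathcal T_j$ consist of the subsets of $\mathcal C_j$ of size at most $s$, so that $|\mathcal T_j|\le(N+1)^s$.

The *share* of agent $i$ in a team $S\ni i$ is
$$w_j(i,S)=v_j(S\cap\{1,\dots,i\})-v_j(S\cap\{1,\dots,i-1\}).$$
By submodularity,
$$v_j(S')\ge\sum_{i\in S'}w_j(i,S)\quad\text{for }S'\subseteq S,\text{ with equality for }S'=S.\tag{2}$$

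**Algorithm 1: Distributed Team Bidding Algorithm (DTBA)**

The host of each target $j$ starts with the uniform distribution $\mu_j$ on $\mathcal T_j$. The shared integer $k^*$ is uniform on $\{1,\dots,K\}$. For $k=1,\dots,k^*$, perform three phases.

- **Phase I: Bidding.** Each host independently draws $S_j\sim\mu_j$ and an independent uniform $\theta_j\in[0,1]$. It sends each $i\in S_j$ the bid
$$b_{ij}=(1-e^{-q\theta_j})\,w_j(i,S_j).$$
All other bids are zero.

- **Phase II: Assignment.** Agent $i$ starts from the empty bundle and scans its positive bids in decreasing order, breaking ties by index. It accepts a target whenever the bundle stays in $\mathcal S^i$. Call the resulting bundle $A_i$, and let $\Pi_k=\{(i,j):j\in A_i\}$.

  For every $j$ with $i\in\mathcal C_j$, the agent then repeats the scan with $j$ omitted. The *threshold* $\tau_{ij}$ is the bid of the first accepted target after which $j$ can no longer be added, or zero if there is none. The agent sends $\tau_{ij}$ to the host of $j$.

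- **Phase III: Update.** For each $S\in\mathcal T_j$, the host computes
$$g_j(S)=\sum_{i\in S}\big(\alpha w_j(i,S)-\tau_{ij}\big)^+\in[0,\alpha V_j].\tag{3}$$
It multiplies $\mu_j(S)$ by $(1+\eta)^{g_j(S)/(\alpha V_j)}$ and renormalizes.

The output is $\hat\Pi=\Pi_{k^*}$.

*Remark 3:* Every $\Pi_k$ is feasible. Only the last one is executed, so no task is preempted.

## IV. Performance Guarantee of DTBA

This section states the guarantee, its cost, and its limits. The proofs are in Appendix B.

### A. Performance Analysis of DTBA

The first two lemmas describe one iteration from the side of an agent and of a host. They are versions of arguments in [11], [12].

**Lemma 1:** For every agent $i$ and all bids:

1. $\tau_{ij}$ does not depend on the bids of target $j$, and $b_{ij}>\tau_{ij}$ implies $j\in A_i$.
2. Every $B\in\mathcal S^i$ satisfies $\sum_{j\in B}\tau_{ij}\le q\sum_{j\in A_i}b_{ij}$.

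**Lemma 2:** Let $w,\tau\ge0$, let $\theta$ be uniform on $[0,1]$, and let $b=(1-e^{-q\theta})w$. Then
$$\mathbb E\big[(w-b)\mathbf 1\{b>\tau\}\big]=(\alpha w-\tau)^+/q.$$

The third lemma shows that small teams suffice.

**Lemma 3:** Under (1), every nonempty $S\subseteq\mathcal C_j$ satisfies $v_j(S)\ge(1-\kappa^{|S|})V_j$.

**Theorem 1** *(Performance Bound of DTBA)*: Consider Problem 1 under Assumption 1, with $q\ge1$ and target curvature at most $\kappa\in[0,1]$. For every $\varepsilon\in(0,1)$, DTBA returns a feasible allocation with
$$\mathbb E\,\mathcal O(\hat\Pi)\ \ge\ (1-\varepsilon)\,\frac{1-e^{-q}}{q}\,\mathcal O(\Pi^*).$$

*Remark 4:* The constant equals $1-1/e$ at $q=1$ and exceeds $1-e^{-1/q}$ for every $q>1$. Indeed, by concavity,
$$1-q(1-e^{-1/q})=\int_0^1(1-e^{-t/q})\,dt\ge\frac1q\int_0^1(1-e^{-t})\,dt=\frac1{eq}>e^{-q}.$$

### B. Computational Complexity Analysis of DTBA

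The curvature affects the cost of DTBA but not its ratio.

**Theorem 2** *(Computational Complexity)*: DTBA uses at most $2K$ communication rounds, each carrying at most one number per candidate pair. It uses $O(KNM^2)$ feasibility queries and $O\big(K(NM^2+Ms(N+1)^s)\big)$ value queries and arithmetic operations. If $\kappa<1$, then
$$K=O\Big(\frac{\ln(3/\varepsilon)\,\ln(N+1)}{(1-\kappa)^2\varepsilon^2}\Big),$$
independently of $M$ and $q$, and the running time is polynomial for fixed $\kappa$ and $\varepsilon$.

### C. Limits on the Efficiency Ratio

The next two theorems apply to all randomized algorithms, including centralized ones with unlimited computation between queries.

**Theorem 3** *(Limits under Bounded Curvature)*: Let $q\ge2$ be an integer. Consider algorithms for Problem 1 that know all utilities and make polynomially many feasibility queries.

1. None has ratio $(1-e^{-17q^2})/q$ on all instances with $N=2$ and target curvature $0$.
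2. There is $\kappa_q<1$ such that none has ratio $(1-e^{-36q})/q$ on all instances with target curvature at most $\kappa_q$.

**Theorem 4** *(Optimal Ratio without a Curvature Bound)*: Fix $q\ge1$ and $\varepsilon>0$. For Problem 1 with no restriction on the curvature, the ratio $1-e^{-1/q}-\varepsilon$ is achievable in polynomial time. No algorithm with polynomially many value and feasibility queries achieves $1-e^{-1/q}+\varepsilon$.

The algorithmic half of Theorem 4 is a direct adaptation of [6]. The other half combines the hidden feasible sets of [8] with hidden teams in the style of [16].

*Remark 5:* Let $\beta(q,\kappa)$ be the supremum of the ratios achievable with polynomially many queries for fixed $q$ and $\kappa$. For integer $q\ge2$, Theorems 1–4 give
$$\frac{1-e^{-q}}q\le\lim_{\kappa\uparrow1}\beta(q,\kappa)\le\frac{1-e^{-36q}}q,\qquad \beta(q,1)=1-e^{-1/q}.$$
Thus the optimal ratio jumps at $\kappa=1$, and the cost in Theorem 2 must depend on $\kappa$. Also, $\kappa_e$ cannot be replaced by $\kappa$ in the bound of [1]. At $\kappa=0$ that would give $1/q$, contrary to Theorem 3(1).

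## V. Applications and Comparison

### A. Satellite Observation

The application in [1] uses the utilities
$$v_j(S)=\rho_j\Big[1-\prod_{i\in S}(1-\mathcal P_{ij})\Big],\tag{4}$$
with priorities $\rho_j>0$ and probabilities $\mathcal P_{ij}\in(0,1)$. They satisfy (1) with $\kappa=1-\min\mathcal P_{ij}$, which is close to one if some satellite is far from a target. For these utilities, however, the teams need not be listed.

**Theorem 5** *(Observation Utilities)*: Consider Problem 1 under Assumption 1, with explicitly given utilities (4). The ratio $(1-\varepsilon)(1-e^{-q})/q$ is achievable with a number of rounds, feasibility queries and arithmetic operations polynomial in $N$, $M$ and $1/\varepsilon$.

*Remark 6:* If a fuel budget is the only constraint on each satellite, a knapsack approximation scheme inside continuous greedy already gives $1-1/e-\varepsilon$, as in [6]. Theorem 5 allows arbitrary agent-side $q$-independence systems, including incompatible observations.

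### B. Technical Comparison

The table lists worst-case ratios when at least two targets have nonzero utility, omitting $\varepsilon$.

| $q$ | Bound stated in [1] | Greedy [5], [6] | Continuous greedy [6] | **DTBA** | Ceiling $1/q$ [8] |
|---|---|---|---|---|---|
| 2 | 0.250 | 0.333 | 0.393 | **0.432** | 0.500 |
| 3 | 0.167 | 0.250 | 0.283 | **0.317** | 0.333 |
| 5 | 0.100 | 0.167 | 0.181 | **0.199** | 0.200 |

## VI. Conclusion

For agent-side $q$-independence systems and any fixed target curvature below one, an expected ratio arbitrarily close to $(1-e^{-q})/q$ is attainable in polynomial time and logarithmically many rounds. For integer $q\ge2$, an exponentially small loss relative to $1/q$ is necessary when the curvature is close to one. Without a curvature bound, the optimal ratio is $1-e^{-1/q}$. The exact exponent in Remark 5 and a deterministic version of Theorem 1 are left open.

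## Appendix

### A. Preliminaries

**Definition 1:** A set function $f$ is *normalized* if $f(\emptyset)=0$. It is *non-decreasing* if its marginals $f(S+a)-f(S)$ are nonnegative. It is *submodular* if, for $a\notin S$, these marginals do not increase as $S$ grows.

**Definition 2:** An *independence system* is a nonempty family of sets, called feasible, that is closed under taking subsets. A *basis* of $Y$ is a maximal feasible subset of $Y$. The system is a *$q$-independence system* if $|B|\le q|A|$ whenever $A$ is a basis of some set $Y$ and $B\subseteq Y$ is feasible.

We use two classical facts.

- On a $q$-independence system, the greedy scan by decreasing nonnegative weight obtains at least $1/q$ of the maximum weight [17].
- (Hoeffding's inequality [18].) Let $X$ be a sum of independent variables whose ranges have lengths $\ell_1,\ell_2,\dots$. For $t>0$, each of the events $X\ge\mathbb EX+t$ and $X\le\mathbb EX-t$ has probability at most $\exp(-2t^2/\sum_i\ell_i^2)$.

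The lower bounds use the following standard observation.

**Lemma 4:** Consider a random instance of Problem 1 of size polynomial in $R$, and a fixed *reference* instance on the same agents and targets, whose constraints may be arbitrary independence systems. Suppose that every fixed query is answered differently in the two with probability $e^{-\Omega(R)}$, uniformly over queries. Let an algorithm make polynomially many queries and always return a feasible allocation. Then, with probability $1-o(1)$, its output on the random instance is feasible in the reference instance and has the same value there.

*Proof:* Append queries that check the feasibility and the value of the output. Fix the coins of the algorithm and run it on the reference instance, up to its query budget. This yields a fixed list of polynomially many queries. By a union bound, the random instance answers all of them identically with probability $1-o(1)$, and then the two runs coincide. ∎

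### B. Proofs

#### 1) Proof of Lemma 1

(1) The threshold is computed with $j$ omitted, which gives the first claim. Suppose $b_{ij}>\tau_{ij}$. Until $j$ is reached, the scans with and without $j$ agree, and every accepted target has a bid of at least $b_{ij}$. If $j$ were rejected, one of these targets would define $\tau_{ij}$. Then $\tau_{ij}\ge b_{ij}$, a contradiction.

(2) For $z>0$, put $A^z=\{j\in A_i:b_{ij}\ge z\}$ and $B^z=\{j\in B:\tau_{ij}\ge z\}$. Let $j\in B^z\setminus A^z$. Either $b_{ij}<z$ or $j$ was rejected. In both cases, the scan without $j$ accepts exactly $A^z$ among the bids of size at least $z$. Since $\tau_{ij}\ge z$, the set $A^z+j$ is infeasible.

Hence $A^z$ is a basis of $A^z\cup B^z$, and $|B^z|\le q|A^z|$. Integrating over $z>0$ proves the claim. ∎

#### 2) Proof of Lemma 2

If $\tau\ge\alpha w$, both sides vanish. Otherwise define $\theta_0\in[0,1)$ by $we^{-q\theta_0}=w-\tau$. The expectation equals
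$$\int_{\theta_0}^1we^{-q\theta}\,d\theta=\frac{w-\tau-we^{-q}}{q}.\qquad∎$$

#### 3) Proof of Lemma 3

Let $T\subseteq\mathcal C_j$ and $i\in\mathcal C_j\setminus T$. Add the agents of $\mathcal C_j\setminus(T+i)$ one at a time to $T+i$, and in the same order to $T$. Summing (1) over these additions gives
$$V_j-v_j(T+i)\le\kappa\,[v_j(\mathcal C_j\setminus\{i\})-v_j(T)]\le\kappa\,[V_j-v_j(T)].$$
Induction from $T=\emptyset$ completes the proof. ∎

#### 4) Proof of Theorem 1

Imagine that all $K$ iterations are run, and mark the quantities of iteration $k$ by a superscript. The index $k^*$ is independent of this run.

*Step 1: A comparison allocation.* Obtain $\Pi'\subseteq\Pi^*$ by reducing every team of more than $s$ agents to any $s$ of them. Put $S'_j=\mathcal I_j(\Pi')\in\mathcal T_j$ and $\mathcal J'=\{j:S'_j\ne\emptyset\}$. A team is reduced only if $s<N$, and then $\kappa^s\le e^{-(1-\kappa)s}\le\eta$. Lemma 3 therefore gives the first inequality in
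$$\mathcal O(\Pi')\ge(1-\eta)\mathcal O^*,\qquad\sum_{j\in\mathcal J'}V_j\le\Gamma\mathcal O^*.\tag{5}$$
The second follows from $V_j\le\mathcal O^*$ and from $(1-\kappa)V_j\le v_j(S'_j)$ for $j\in\mathcal J'$.

*Step 2: One iteration.* Let $b(\Pi_k)$ be the sum of the accepted bids. Only agents in $S_j$ can accept $j$, and no bid exceeds the corresponding share. Thus (2) and Lemma 1(1) give
$$\mathcal O(\Pi_k)-b(\Pi_k)\ge\sum_j\sum_{i\in S_j}\big(w_j(i,S_j)-b_{ij}\big)\mathbf 1\{b_{ij}>\tau_{ij}\}.$$
Fix $j$, and condition on the earlier iterations and on the current draws of all other targets. This fixes $\mu_j^k$ and all $\tau^k_{ij}$, while $S_j\sim\mu_j^k$ and $\theta_j$ is independent and uniform. By Lemma 2, the term of target $j$ has conditional expectation $\bar g_j^k/q$, where
$$\bar g_j^k=\sum_{S\in\mathcal T_j}\mu_j^k(S)\,g_j^k(S).$$
Applying Lemma 1(2) to every bundle of $\Pi'$, we obtain
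$$q\,\mathbb E\,\mathcal O(\Pi_k)\ge\mathbb E\sum_j\Big[\bar g_j^k+\sum_{i\in S'_j}\tau_{ij}^k\Big].\tag{6}$$

*Step 3: Learning.* We use the multiplicative weights argument of [19], which holds on every sample path. Start each team in $\mathcal T_j$ with unnormalized weight one. Since $(1+\eta)^x\le1+\eta x$ on $[0,1]$, iteration $k$ multiplies the total weight by at most $\exp(\eta\bar g_j^k/(\alpha V_j))$. The final total is at least the final weight of $S'_j$. Taking logarithms and using $\ln(1+\eta)\ge\eta(1-\eta)$ gives
$$\sum_k\bar g_j^k\ge(1-\eta)\sum_kg_j^k(S'_j)-\frac{\alpha V_j\,s\ln(N+1)}{\eta}.$$
By (2) and (3), $g_j^k(S'_j)\ge\alpha v_j(S'_j)-\sum_{i\in S'_j}\tau_{ij}^k$. The thresholds are nonnegative, so the choice of $K$ yields
$$\frac1K\sum_k\Big[\bar g_j^k+\sum_{i\in S'_j}\tau_{ij}^k\Big]\ge(1-\eta)\alpha\,v_j(S'_j)-\frac{\eta\alpha V_j}{\Gamma}.\tag{7}$$

*Step 4: Summation.* Average (6) over $k$. Use (7) for $j\in\mathcal J'$ and drop the other terms, which are nonnegative. By (5),
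$$q\,\mathbb E\,\mathcal O(\hat\Pi)\ge\alpha\big[(1-\eta)^2-\eta\big]\mathcal O^*\ge(1-\varepsilon)\alpha\,\mathcal O^*.\qquad∎$$

#### 5) Proof of Theorem 2

An iteration has one round of bids and one round of thresholds. Each agent sorts its bids and performs at most $M+1$ scans, each with $O(M)$ feasibility queries. Each target has at most $(N+1)^s$ teams, and the shares and score of one team cost $O(s)$ value queries and operations. There are at most $K$ iterations. The bound on $K$ follows from the definitions of $s$ and $\Gamma$. ∎

#### 6) Proof of Theorem 3

We use one *leader* and several *helpers*. Unless the algorithm finds a hidden set, the leader can use its full capacity only by concentrating on a few rows of targets, while the helpers must spread out. This forces an overlap.

*Step 1: Parameters.* Take $m=q$ for part 1 and $m=2q$ for part 2. Let $R$ be a large multiple of $8m$. Arrange $M=R^2$ targets in $R$ rows of length $R$. Split each row into blocks of $2m$ targets, and each block into pairs numbered $1,\dots,m$. The hidden set $H$ contains one uniformly random target of each pair, independently. Put
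$$h=\binom mq,\quad\gamma=\frac{m-q+1}{4m},\quad r=\frac{R^2}{2q},\quad c_*=(1-2\gamma)R,\quad\sigma=\frac{(1-\gamma)R}2,\quad\lambda=\frac{4q}{\gamma R}.$$
The numbers $r/2$, $c_*$ and $\sigma$ are integers, and $|H|=qr$.

Define $D(c)=\lceil\frac r2e^{-\lambda c}\rceil$. For large $R$,
$$\frac{\gamma R}2\,[D(c-1)-D(c)]\ge qD(c)\qquad(1\le c\le c_*).\tag{8}$$
To see this, put $d=\frac r2e^{-\lambda c}$. Then $D(c-1)-D(c)\ge\lambda d-1$ and $D(c)\le d+1$, so it suffices that $\lambda d\ge2+\lambda$. This holds for large $R$, because $\lambda d\ge(R/\gamma)e^{-4q/\gamma}$.

*Step 2: The leader.* For $A\subseteq\mathcal J$ and a row $L$, let
$$a_L=|A\cap L|,\qquad n_L=|(A\cap L)\setminus H|,\qquad\tilde a_L=\min\{a_L,\,n_L+\sigma\},$$
and let $\Phi_c(A)=\sum_L\min\{\tilde a_L,c\}$. Let $\mathcal X$ consist of the sets $A$ with
$$|A|\le r,\qquad\Phi_c(A)\le r-D(c)\quad(c=0,1,\dots,c_*).\tag{9}$$
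The feasible family of the leader is $\mathcal X\cup2^H$. Adding a target raises each $\Phi_c$ by zero or one, so this family is closed under subsets. Since $D(c)\le r/2$, every set of size at most $r/2$ lies in $\mathcal X$.

We verify Definition 2. Let $A$ be a basis of $Y$ and let $B\subseteq Y$ be feasible. We may assume $A\ne Y$, so that $|A|\ge r/2$. Three cases are immediate:

- If $B\in\mathcal X$, then $|B|\le r\le q|A|$.
- If $B\subseteq H$ and $A\subseteq H$, then $A\cup B$ is feasible, so $B\subseteq A$.
- If $B\subseteq H$ and $|A|\ge r$, then $|B|\le qr\le q|A|$.

In the remaining case, $B\subseteq H$, $A\in\mathcal X$ and $|A|<r$. Some target cannot be added to $A$, so $\Phi_c(A)=r-D(c)$ for some $c$. Take the largest such $c$. It is positive, since $\Phi_0=0<r-D(0)$. Let $U$ be the set of rows with $\tilde a_L\ge c$. Then
$$|U|=\Phi_c(A)-\Phi_{c-1}(A)\ge D(c-1)-D(c).$$
Adding a target from a row in $U$ does not change $\Phi_{c'}$ for $c'\le c$, and all other inequalities in (9) have slack at least one. By maximality, $Y\cap L=A\cap L$ for every $L\in U$. Consequently,
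$$|B|\le qr-\sum_{L\in U}\Big(\frac R2-a_L+n_L\Big),\qquad|A|\ge r-D(c)+\sum_{L\in U}(a_L-c).$$
Rows in $U$ satisfy $a_L\ge c$ and $n_L\ge c-\sigma$. Hence, by (8),
$$q|A|-|B|\ge-qD(c)+\sum_{L\in U}\Big(\frac R2+n_L-c\Big)\ge-qD(c)+|U|\,\frac{\gamma R}2\ge0.$$

*Step 3: The helpers.* There are $h$ helpers, one for each $q$-subset $Q$ of $\{1,\dots,m\}$. For helper $Q$, the pairs of a block with numbers in $Q$ form a *group*. If $m=2q$, the other pairs of the block form a second group. Each helper thus partitions $\mathcal J$ into $r$ groups of $2q$ targets. Define
$$\chi(A)=\sum_G(|A\cap G|-1)^+,$$
where $G$ runs over the groups of this helper. Let $\chi_H(A)$ be the same sum restricted to groups with $A\cap G\cap H\ne\emptyset$. The set $A$ is feasible if $\chi(A)\le R$ or $\chi_H(A)\le R/2$. Both functions are non-decreasing, so this is an independence system. It contains $\mathcal J\setminus H$.

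Let $A\ne Y$ be a basis of $Y$, and suppose that $Y$ meets $\nu$ groups. Adding a target from a group not met by $A$ changes neither function, so $A$ meets all $\nu$ groups. Maximality also gives $\chi(A)\ge R$. Thus $|A|\ge\nu+R$.

Every group has $q$ targets outside $H$. A feasible $B\subseteq Y$ therefore satisfies $|B|\le\nu+R$ or $|B|\le q\nu+R/2$. In both cases $|B|\le q|A|$.

*Step 4: The reference instance.* In the reference instance, the leader may take the sets that satisfy (9) with $a_L$ in place of $\tilde a_L$. A helper may take the sets with $\chi(A)\le R$. Neither family depends on $H$. Fix a query $A$.

The two answers for the leader can differ in only two ways. The first is that $A\subseteq H$ and $|A|>r/2$, which has probability at most $2^{-r/2}$. The second is that $n_L+\sigma<\min\{a_L,c_*\}$ in some row. This implies
$$n_L<\frac{a_L+c_*}{2}-\sigma=\frac{a_L}2-\frac{\gamma R}2.$$
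Since $\mathbb E\,n_L=a_L/2$, Hoeffding's inequality bounds the probability by $e^{-\gamma^2R}$ per row.

The two answers for a helper differ only if $\chi(A)>R$ and $\chi_H(A)\le\chi(A)/2$. If $|A\cap G|\ge2$, then $A\cap G$ avoids $H$ with probability at most $1/4$, independently over the groups. So $\mathbb E\,\chi_H(A)\ge3\chi(A)/4$. Every summand is at most $2q$, and Hoeffding's inequality bounds the probability by $e^{-R/(16q)}$. Hence Lemma 4 applies.

*Step 5: The utility gap.* Give the leader weight $h$ and each helper weight one. Let $z(S)$ be the total weight of a team, and give every target the utility $u(S)=\min\{h,z(S)\}$. Assigning $H$ to the leader and $\mathcal J\setminus H$ to every helper attains the optimum $hM=2qhr$.

Now take an allocation that is feasible in the reference instance, and let $A$ be the bundle of the leader. Call a block *crowded* if $A$ contains at least $m+q$ of its targets. Let $Z$ be the number of crowded blocks. Since $c_*=(m+q-1)R/(2m)$, a row with $Z_L$ crowded blocks has $a_L\le c_*+mZ_L$. The reference constraint at $c_*$ then gives
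$$mZ\ge\sum_L(a_L-c_*)^+=|A|-\sum_L\min\{a_L,c_*\}\ge|A|-r+D(c_*).$$

In a crowded block, $A$ contains $q$ complete pairs, and hence a whole group of some helper. The number of targets that a helper holds outside $A$ is at most $R$ plus the number of its groups not contained in $A$. The total utility is therefore at most
$$h|A|+h(r+R)-Z\le2hr+hR-\frac{D(c_*)}m,$$
where we used $|A|\le r$ and $h\ge1/m$. Divide by $2qhr$, use $D(c_*)\ge\frac r2e^{-4q/\gamma}$, and let $R\to\infty$. By Lemma 4, every achievable ratio is at most
$$\frac1q\Big(1-\frac{e^{-4q/\gamma}}{4hm}\Big).\tag{10}$$

*Step 6: Curvature.* For $m=q$ we have $h=1$ and $\gamma=1/(4q)$. There are two agents, and $u(S)=\min\{1,|S|\}$ has curvature zero. Since $e^{-16q^2}/(4q)>e^{-17q^2}$, part 1 follows.

For $m=2q$ we have $h\le4^q$ and $\gamma>1/8$. The subtracted term in (10) is at least $e^{-32q}/(8q\,4^q)\ge e^{-35q}$. For $0<\zeta<1/h$, replace $u$ by
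$$v(S)=\int_0^{z(S)}\psi(t)\,dt,\qquad\psi(t)=e^{-\zeta t}\,\mathbf 1\{t<h\}.$$
All weights are at least one, and $\psi(t+t')\le e^{-\zeta}\psi(t)$ for $t'\ge1$. So $v$ is submodular and satisfies (1) with $\kappa_q=e^{-\zeta}<1$. Moreover, $(1-\zeta h)u\le v\le u$. Every achievable ratio is thus at most $(1-e^{-35q})/(q(1-\zeta h))$. For small $\zeta$ depending only on $q$, this is less than $(1-e^{-36q})/q$. ∎

#### 7) Proof of Theorem 4

*Algorithm.* Put $n=NM$. Let $F(x)$ be the expected utility when each candidate pair $(i,j)$ is selected independently with probability $x_{ij}$. Each single pair has utility at most $\mathcal O^*$, so the first and second partial derivatives of $F$ are bounded by $\mathcal O^*$ in absolute value. Monotonicity and submodularity give $\sum_{\pi\in\Pi^*}\partial_\pi F(x)\ge\mathcal O^*-F(x)$.

Start from $x=0$ and repeat the following $K'$ times. Estimate all first derivatives within $\delta\mathcal O^*$ by sampling. Let each agent select a bundle greedily for the estimated weights, and add $1/K'$ to the selected coordinates of $x$. By the greedy bound and Taylor's formula, each step raises $F$ by at least
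$$\frac1{K'}\Big[\frac{\mathcal O^*-F(x)}q-\Big(2n\delta+\frac{n^2}{K'}\Big)\mathcal O^*\Big].$$
Hence the final point has $F(x)\ge(1-e^{-1/q}-2n\delta-n^2/K')\mathcal O^*$. Take $\delta=\varepsilon/(6n)$ and $K'=\lceil3n^2/\varepsilon\rceil$. With polynomially many samples, all estimates are accurate with probability at least $1-\varepsilon/3$.

Finally, each agent independently picks one of its $K'$ bundles uniformly at random. For a fixed target $j$, the agents join its team independently with probabilities $x_{ij}$. The expected utility is therefore $F(x)$.

*Lower bound.* Fix $\delta\in(0,1/2)$, and put $p=\delta/(2\ln(1/\delta))$. Let $N=M=R$, $h=pR$ and $r=\lceil(1+\delta)h/q\rceil$. Let $H\subseteq\Omega$ contain each pair independently with probability $p$.

Agent $i$ may take any set of at most $r$ targets, or any subset of $\mathcal J_i(H)$ of size at most $qr$. A basis of $Y$ either equals $Y$ or has size at least $r$, so this is a $q$-independence system. The reference family consists of the sets of size at most $r$. A fixed query distinguishes the two with probability at most $p^r$.

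Let $\varphi(x)=e^{-x}$ for $0\le x\le\delta$, and $\varphi(x)=e^{-\delta}(1+\delta-x)^+$ for $x>\delta$. This function is nonnegative, non-increasing, convex, and at most $e^{-x}$. Define
$$v_j(S)=\min\{1-\delta,\ 1-\varphi(x)e^{-y}\},\qquad x=\frac{|S\cap\mathcal I_j(H)|}h,\quad y=\frac{|S\setminus\mathcal I_j(H)|}h.$$
The marginals of $1-\varphi(x)e^{-y}$ are nonnegative and non-increasing in both variables. Truncation preserves monotonicity and submodularity, so $v_j$ is a valid utility.

The reference utility is $\min\{1-\delta,\,1-e^{-|S|/h}\}$. It equals $v_j(S)$ if $|S|\ge h\ln(1/\delta)$ or $x\le\delta$. If $|S|<h\ln(1/\delta)$, then $\mathbb E\,x\le\delta/2$, and $x>\delta$ has probability $e^{-\Omega(R)}$ by Hoeffding's inequality. Hence Lemma 4 applies.

A reference allocation has at most $Rr$ pairs. By concavity, its utility is at most $R(1-e^{-r/h})$. On the other hand, with probability $1-o(1)$, every bundle of $H$ has size at most $(1+\delta)h$ and every team of $H$ has size at least $(1-\delta)h$. Then $H$ is feasible and has utility at least $(1-2\delta)R$. No allocation has utility above $R$. Letting $R\to\infty$, every achievable ratio is at most
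$$\frac{1-e^{-(1+\delta)/q}}{1-2\delta}.$$
This tends to $1-e^{-1/q}$ as $\delta\to0$. ∎

#### 8) Proof of Theorem 5

*Rounding.* Fix a target $j$ and put $a_i=-\ln(1-\mathcal P_{ij})$, so that $v_j(S)=\rho_j(1-e^{-\sum_{i\in S}a_i})$. Let
$$\bar a=\min\Big\{1,\sum_{i\in\mathcal C_j}a_i\Big\},\qquad\zeta=\frac{\varepsilon}{8M},\qquad\Lambda=\ln\frac1\zeta>1.$$
Let $\tilde a_i$ be $\min\{a_i,\Lambda\}$ rounded down to a multiple of $\zeta\bar a/N$, and let $\tilde v_j$ be the resulting utility. The cap matters only if $\bar a=1$, and then costs at most $\rho_j\zeta$. The rounding costs at most $\rho_j\zeta\bar a$. Since $V_j\ge\rho_j\bar a/2$,
$$0\le v_j(S)-\tilde v_j(S)\le4\zeta V_j\le\frac{\varepsilon\,\mathcal O^*}{2M}.$$
The rounded instance thus has optimum at least $(1-\varepsilon/2)\mathcal O^*$. Run DTBA on it with accuracy $\varepsilon/2$ and $\kappa=1$. Theorem 1 gives the required ratio, with $K=O(NM\varepsilon^{-2}\ln(N+1))$.

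*Sampling.* It remains to sample from $\mu_j$ without listing all teams. We use the path technique of [20]. The partial sums of the $\tilde a_i$ take at most $N^2\Lambda/\zeta+1$ values. The share of $i\in S$ is $\rho_je^{-z_i}(1-e^{-\tilde a_i})$, where $z_i$ is the sum of $\tilde a_{i'}$ over the members $i'<i$ of $S$. By (3), the unnormalized weight of $S$ is therefore a product $\prod_{i\in S}\omega(i,z_i)$. Each entry of the table $\omega$ is updated with $O(1)$ operations per iteration.

Number the candidates consecutively in their original order, and compute
$$W(i,z)=W(i+1,z)+\omega(i,z)\,W(i+1,z+\tilde a_i),$$
with $W=1$ after the last candidate. Start from $(1,0)$. In state $(i,z)$, include $i$ with probability $\omega(i,z)W(i+1,z+\tilde a_i)/W(i,z)$, update $z$, and move to $i+1$. The probabilities telescope, so this samples exactly from $\mu_j$ in polynomial time. ∎

## References

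[1] J. Liu, F. Li, X. Jin, and Y. Tang, "Distributed task allocation for multi-agent systems: A submodular optimization approach," arXiv:2412.02146.

[2] H.-L. Choi, L. Brunet, and J. P. How, "Consensus-based decentralized auctions for robust task allocation," *IEEE Trans. Robot.*, 2009.

[3] G. Qu, D. Brown, and N. Li, "Distributed greedy algorithm for multi-agent task assignment problem with submodular utility functions," *Automatica*, 2019.

[4] J. Liu, F. Li, X. Jin, Y. Tang, R. Carli, and L. Ballotta, "Energy-aware distributed task allocation via local submodular maximization," arXiv:2611.34293, 2026.

[5] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Math. Program. Study*, 1978.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

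[7] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, 2011.

[8] A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," *Proc. SODA*, 2014.

[9] M. Feldman, C. Harshaw, and A. Karbasi, "Greed is good: Near-optimal submodular maximization via greedy optimization," *Proc. COLT*, 2017.

[10] M. Feldman and J. Ward, "Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy," arXiv:2602.08473, 2026.

[11] B. Lucier and A. Borodin, "Price of anarchy for greedy auctions," *Proc. SODA*, 2010; revised version, arXiv:0909.0892.

[12] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," *Proc. STOC*, 2013.

[13] C. Daskalakis and V. Syrgkanis, "Learning in auctions: Regret is hard, envy is easy," *Proc. FOCS*, 2016.

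[14] C. MacRury, P. Nuti, and J. Vondrák, "Prophet inequalities and online contention resolution for matchoids," arXiv:2609.20939, 2026.

[15] Z. Wang, B. Moran, X. Wang, and Q. Pan, "Approximation for maximizing monotone non-decreasing set functions with a greedy method," *J. Comb. Optim.*, 2016.

[16] V. Mirrokni, M. Schapira, and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," *Proc. ACM EC*, 2008.

[17] B. Korte and D. Hausmann, "An analysis of the greedy heuristic for independence systems," *Ann. Discrete Math.*, 1978.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[19] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[20] E. Takimoto and M. K. Warmuth, "Path kernels and multiplicative updates," *J. Mach. Learn. Res.*, 2003.
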